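# An Information-Theoretic Parameter Count for Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a deep network discard information, and this is often credited for its ability to generalize. The belief raises two questions: (1) does a limit on the information passing through each layer guarantee generalization, however large the network is and however it is trained; and (2) does the guarantee improve with depth? We answer both for networks of bounded monotone units, such as tanh, sigmoid or clipped ReLU, with additive Gaussian noise. Let $d$ be the input dimension, $L$ the number of hidden layers and $n$ the sample size. If the neurons of each layer have total channel capacity at most $C\ge1$ nats, then every learning algorithm satisfies

$$\mathbb E[R(W)-R_S(W)]\le K\sqrt{\frac{(dC+LC^2)\log(2nLC)}{n}},$$

where $K$ is an absolute constant. All layers may be trained, the widths and weights are unrestricted, and the mutual information between sample and weights does not appear. Thus capacity replaces width in the classical parameter count. The bound is optimal up to logarithmic factors, so the worst-case error grows with depth. The proof rests on a new comparison between Gaussian noise and dropout. Finally, we show that depth does reduce the sample complexity when the hidden layers are frozen and the classifier is unrestricted, at a rate given by Shannon's reliability function.

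## 1 Introduction

Let $S=\{Z_1,\dots,Z_n\}$ be an i.i.d. sample from an unknown distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. A learning algorithm uses $S$, and possibly its own randomness, to select a hypothesis $W$. Given a loss $\ell$, the expected and empirical risks are

$$R(W)=\mathbb E_{Z\sim\mathcal D}\,\ell(W,Z),\qquad R_S(W)=\frac1n\sum_{i=1}^n\ell(W,Z_i).$$

Our subject is the expected generalization error $\mathbb E[R(W)-R_S(W)]$ of deep neural networks (DNNs).

For bounded losses this error is $O(\sqrt{I(S;W)/n})$ [1]. Zhang, Liu and Tao [2] proposed that $L$ layers which lose information improve the bound by a factor $\eta^{L/2}$ with $\eta<1$, so that deeper networks need fewer samples. Their argument applies a strong data processing inequality to deterministic layers, whose contraction coefficient is $1$. It also treats the sample as i.i.d. after conditioning on trained weights. The underlying question remains: how much generalization does information loss provide?

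The question is well posed once the neurons are noisy, as in [3]. Several kinds of bounds are known.

- He and Goldfeld [4] obtain a valid product of contraction coefficients. The coefficients tend to $1$ as the width grows, and they multiply the information between the data and the weights.
- Fathollah Pour and Ashtiani [5] allow unbounded weights in noisy sigmoid networks. Their bound is proportional, up to logarithms, to the number of weights.
- Information bottleneck bounds can be exponential in the number of bits of the representation [6], or contain the information between the sample and the learned encoder [7].
- Norm-based bounds [8] avoid the width, but contain a product of weight norms.

We show that the capacities of the layers suffice by themselves. If layer $l$ has capacity at most $C_l$, Theorem 2 gives

$$\mathbb E\sup_W|R(W)-R_S(W)|=\widetilde O\left(\sqrt{\frac{dC_1+C_1^2+\dots+C_L^2}{n}}\right),$$

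where the supremum is over networks of all widths and all weights. With equal capacities $C$, the numerator is the order of the number of parameters of a network of width $C$. Theorem 3 gives a matching lower bound for every learner. It also rules out a factor $\eta^{L/2}$ with $\eta$ bounded away from $1$. Theorem 4 treats frozen hidden layers, where the Markov chain of [2] is valid, and finds the true benefit of depth in that setting.

Section 2 defines the model, and Section 3 compares Gaussian noise with dropout. Section 4 states the main bound. Section 5 treats sample complexity and depth. Section 6 discusses the assumptions, Section 7 contains the proofs, and Section 8 concludes.

Logarithms are natural. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

## 2 Noisy DNNs and the Capacity of Their Layers

Fix a nondecreasing activation $\phi:\mathbb R\to[-1,1]$ and a noise level $\sigma>0$. On input $T_0=x$, a network with $L$ hidden layers computes

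$$T_{l,j}=\alpha_{l,j}\,\phi(\langle u_{l,j},T_{l-1}\rangle+b_{l,j})+\sigma g_{l,j},\qquad j=1,\dots,w_l,$$

where the $g_{l,j}$ are independent standard Gaussians. It predicts $\hat Y=\operatorname{sign}(\langle u,T_L\rangle+b)$. The hypothesis $W$ consists of the widths, the weights, the biases and the gains $\alpha_{l,j}\ge0$. All of these may be learned.

Write $f_W(x)=\mathbb E\hat Y$, with the expectation over the noise. The loss is the error probability

$$\ell(W,(x,y))=\frac{1-yf_W(x)}2.$$

Given $W$, the layers form a Markov chain $T_0\to T_1\to\dots\to T_L$. Each neuron is a Gaussian channel with signal-to-noise ratio (SNR) $\alpha_{l,j}^2/\sigma^2$.

**Definition 1 (Layer capacity).** The capacity of layer $l$ is

$$\operatorname{cap}_l(W)=\sum_{j=1}^{w_l}\frac12\log\left(1+\frac{\alpha_{l,j}^2}{\sigma^2}\right).$$

For $C_1,\dots,C_L\ge1$, let $\mathcal W(C_1,\dots,C_L)$ be the set of all networks with $\operatorname{cap}_l(W)\le C_l$ for every $l$.

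For each fixed $W$ and every input distribution, $I(T_{l-1};T_l)\le\operatorname{cap}_l(W)$. Capacity does not limit the number of neurons. For example, the usual normalization $\alpha_{l,j}=w_l^{-1/2}$ gives capacity at most $1/(2\sigma^2)$ at every width.

## 3 Information Loss in Noisy DNNs

A channel with contraction coefficient $\eta$ reveals no more than an erasure channel that keeps its input with probability $\eta$. Polyanskiy and Wu [9], following Evans and Schulman [10], use such comparisons to bound information flow by percolation.

Applied to a layer of capacity $C$, this method leaves $O(C)$ neurons. Each survivor, however, still has one trained weight for every neuron below it. To remove the width, we need a comparison in which a deleted neuron takes its outgoing weights with it.

**Theorem 1 (proved in 7.1).** Let $U,z_1,\dots,z_w$ be arbitrarily dependent random variables with finitely many values. Suppose that $z_j\in\mathbb R^r$ and

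$$\sum_{j=1}^w z_jz_j^{\top}\preceq I_r\quad\text{almost surely}.$$

Let $s_1,\dots,s_w\ge0$. Independently of these variables and of each other, draw $g\sim N(0,I_r)$ and a set $J$ that contains each $j$ independently with probability $1-e^{-2s_j}$. Then

$$I\Big(U;\ \sum_j\sqrt{s_j}\,z_j+g\Big)\le I\big(U;(z_j)_{j\in J}\mid J\big).$$

To see how this applies, let $r$ neurons with weight matrix $V$ read a noisy layer with activations $a_j\in[-1,1]$ and SNRs $s_j$. After whitening, their pre-activations have the form above, with

$$z_j=a_j(VV^\top)^{-1/2}V_{\cdot j}.$$

The matrix condition holds automatically, because a weight that amplifies a signal also amplifies its noise. The matrix $V$ may depend on the training labels. Apart from the $r\times r$ matrix $VV^\top$, the right-hand side exposes only the columns of $V$ in $J$.

## 4 Width-Free Bound on the Generalization Error of DNNs

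Applying Theorem 1 from the output down to the input leaves a random subnetwork with $O(C_l)$ neurons in layer $l$ on average. This subnetwork need not approximate the original network. We prove instead that a short record of it contains essentially all the information that the network's predictions carry about individual training labels.

Define

$$\Gamma=dC_1+\sum_{l=1}^LC_l^2,\qquad \Lambda=\log\Big(2n\sum_{l=1}^LC_l\Big).$$

**Theorem 2 (proved in 7.2).** For every distribution $\mathcal D$, every nondecreasing $\phi:\mathbb R\to[-1,1]$ and every $\sigma>0$,

$$\mathbb E\sup_{W\in\mathcal W(C_1,\dots,C_L)}|R(W)-R_S(W)|\le K\sqrt{\frac{\Gamma\Lambda}{n}}.$$

The capacities can also be measured after training.

**Corollary 1 (proved in 7.2).** With probability at least $1-\delta$, every network $W$ of every depth satisfies

$$|R(W)-R_S(W)|\le K\sqrt{\frac{\Gamma\Lambda+\log(1/\delta)}{n}},$$

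where $\Gamma$ and $\Lambda$ are computed from $C_l=\max\{1,\lceil\operatorname{cap}_l(W)\rceil\}$.

## 5 Learnability, Sample Complexity, and the Role of Depth

### 5.1 Risk Bound and a Matching Lower Bound

Let all $C_l$ equal $C$, and let $R^*$ be the infimum of the risk over $\mathcal W(C,\dots,C)$. By Theorem 2, a network that minimizes the empirical risk to within $n^{-1/2}$ has expected excess risk at most $K\sqrt{\Gamma\Lambda/n}$. No learner can do substantially better.

**Theorem 3 (proved in 7.3).** There is an absolute constant $K_0$ with the following property. Suppose that $\phi(\pm\infty)=\pm1$, that $L,C\ge3$, and that

$$\min\Big\{d,\ L,\ \frac{C}{\log\log(LC)}\Big\}\ge K_0\log(LC).$$

Put $\Gamma'=(dC+LC^2)/(\log\log(LC))^2$. Then, for every $n$:

(a) Every learning algorithm, even one whose output is not a network, has $\mathbb ER(W)-R^*\ge c\min\{1,\sqrt{\Gamma'/n}\}$ on some distribution.

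(b) Some algorithm with values in $\mathcal W(C,\dots,C)$ and with $I(S;W)\le\Gamma'$ has $\mathbb E[R(W)-R_S(W)]\ge c\min\{1,\sqrt{\Gamma'/n}\}$ on some distribution.

In this range, the sample complexity for a small excess risk $\epsilon$ is therefore

$$\widetilde\Theta\left(\frac{dC+LC^2}{\epsilon^2}\right).$$

Part (b) also shows that the bound $\sqrt{I(S;W)/n}$ is attained up to a constant, even at depths nearly exponential in $C$.

### 5.2 Networks With Fixed Width and Noise

The models of [3, 4, 5] have fixed widths and unit gains. For these networks we obtain the following.

**Corollary 2 (proved in 7.3).** Let all layers have width $w$ and unit gains, with $\sigma\ge1$ and $\phi(\pm\infty)=\pm1$. Put $C=w/(2\sigma^2)$. Suppose that $L,C\ge3$ and $\min\{d,L,C/\log(LC)\}\ge K_0\log(LC)$. Then the sample complexity is

$$\widetilde\Theta\left(\frac1{\epsilon^2}\Big(\frac{dw}{\sigma^2}+\frac{Lw^2}{\sigma^4}\Big)\right).$$

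The contraction coefficient $\eta$ of one such neuron has order $\sigma^{-2}$. Information loss thus multiplies the number of hidden weights by $\eta^2$, one factor for each end of a connection. The exponent does not grow with depth.

### 5.3 Frozen Features and an Unrestricted Classifier

Depth does help in a different setting. Let $Q$ be a channel from a finite set $\mathcal A$ to a finite set $\mathcal T$, describing the noise of a whole layer. Let

$$T_l\sim Q(\cdot\mid F_l(T_{l-1})),\qquad l=1,\dots,L,$$

where the maps $F_l$ are arbitrary but do not depend on $S$. The learner selects any classifier $h:\mathcal T\to\{\pm1\}$.

Let $I_L$ be the supremum of $I(X;T_L)$ over the maps and finitely supported inputs $X=T_0$. Let $G_L(n)$ be the supremum of the expected generalization error over maps, distributions and learners. Define

$$\eta(m)=\max\frac1m\sum_{i=1}^mQ(B_i\mid a_i),$$

where the maximum is over $a_1,\dots,a_m\in\mathcal A$ and disjoint sets $B_1,\dots,B_m\subseteq\mathcal T$. This is the best probability of conveying one of $m$ messages through a single layer.

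**Theorem 4 (proved in 7.4).** For all $m,L\ge1$ and $n\ge2$,

$$\eta(m)^L\log m-\log2\le I_L\le\log m+2\eta(m)^L\log|\mathcal T|+4,$$

$$c\,\eta(m)^L\sqrt{\frac{\min\{m,n\}}n}\le G_L(n)\le K\left(\eta(m)^{L/2}+\sqrt{\frac{m\log n}n}\right).$$

Suppose a layer consists of $w\to\infty$ independent uses of a fixed channel. Let $e_w(\rho)=1-\eta(\lceil e^{w\rho}\rceil)$ be the least decoding error at rate $\rho$.

- If $Le_w(\rho)\to0$, then $I_L\ge w\rho-o(w)$, and $G_L(n)$ stays bounded away from zero for $n\le e^{w\rho}$.
- If $Le_w(\rho)\to\infty$, then $I_L\le w\rho+o(w)$, and $G_L(n)\to0$ for $n\ge e^{w\rho'}$ with any fixed $\rho'>\rho$.

The exponent of $e_w(\rho)$ is the reliability function of the channel. At depth $L=e^{wE}$, both the surviving information and the sample size needed to prevent overfitting are therefore set by the rate at which this function crosses $E$.

Niesen, Fragouli and Tuninetti [11] studied $I_L$ as the capacity of a line network. They showed that $w$ of order $\log L$ suffices for rates between the zero-error and Shannon capacities, and is necessary for many channels. Theorem 4 identifies the threshold for every channel.

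## 6 Discussions

### 6.1 Data Fitting and Information Loss

Theorem 2 does not rely on the signal fading. The networks in Theorem 3 fit any labeling of order $\Gamma'$ points with error probability at most $1/8$. Corollary 1 suggests a way to balance fit and generalization: penalize the gains through $\sum_l\operatorname{cap}_l(W)^2$ and $d\operatorname{cap}_1(W)$, and leave the other parameters free.

### 6.2 The Relationship to the Information Bottleneck

Capacity cannot be replaced by the mutual information $I(X;T_l)$. If $X$ is uniform on $M$ points, then $I(X;T_l)\le\log M$ for every network, yet a sufficiently large network fits every labeling. Any bound in terms of this quantity alone must be exponential. The dependence becomes quadratic when the capacities of the individual neurons are added.

Three limitations should be kept in mind. The noise is present at test time. The activation must be bounded, which excludes unclipped ReLU. Optimality is proved for equal capacities, and the term $C_l^2$ may be loose for a layer whose capacity far exceeds those of both neighbors.

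## 7 Proofs

### 7.1 Proof of Theorem 1

We interpolate between the two observations. Put $F=\sum_j\sqrt{s_j}z_j$ and $Y_t=\sqrt t\,F+g$. Let $J_\tau$ contain each $j$ independently with probability $p_j(\tau)=1-e^{-2s_j\tau}$. Define

$$O=(Y_t,J_\tau,z_{J_\tau}),\qquad \Psi(t,\tau)=I(U;O).$$

We must show that $\Psi(1,0)\le\Psi(0,1)$.

The I-MMSE identity [12] states that $\frac{d}{dt}I(F;Y_t)=\frac12\mathbb E\|F-\mathbb E[F\mid Y_t]\|^2$. For each fixed set $A$,

$$I(U;Y_t\mid z_A)=I(F;Y_t\mid z_A)-I(F;Y_t\mid z_A,U).$$

Applying the identity to both terms and averaging over $A$ gives

$$\partial_t\Psi=\tfrac12\,\mathbb E\big\|\mathbb E[F\mid O,U]-\mathbb E[F\mid O]\big\|^2.\tag{1}$$

The derivative in $\tau$ is the usual one for erasure channels. The function $\Psi$ is affine in each $p_j$, with slope $I(U;z_j\mid O,\,j\notin J_\tau)$, and $p_j'=2s_j(1-p_j)$. Since $z_j$ is part of $O$ when $j\in J_\tau$,

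$$\partial_\tau\Psi=2\sum_js_j\,I(U;z_j\mid O).\tag{2}$$

Both derivatives are continuous.

Fix a value of $(O,U)$. Let $P$ be the law of $z$ given $(O,U)$ and $P'$ its law given $O$, with marginals $P_j$ and $P_j'$. For a unit vector $e$, put $\xi_j=\langle e,z_j\rangle$. Factor $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and apply Cauchy–Schwarz. Since $\sum(\sqrt p-\sqrt{p'})^2$ is at most the KL divergence,

$$|\mathbb E_P\xi_j-\mathbb E_{P'}\xi_j|^2\le2\,\mathrm{KL}(P_j\|P_j')\,(\mathbb E_P\xi_j^2+\mathbb E_{P'}\xi_j^2).$$

The matrix condition gives $\sum_j\xi_j^2\le1$ under both laws. Cauchy–Schwarz over $j$ then yields

$$\langle e,\mathbb E_PF-\mathbb E_{P'}F\rangle^2\le4\sum_js_j\,\mathrm{KL}(P_j\|P_j').$$

Maximize over $e$ and average over $(O,U)$. The average of $\mathrm{KL}(P_j\|P_j')$ is $I(U;z_j\mid O)$, so (1) and (2) give $\partial_t\Psi\le\partial_\tau\Psi$. Hence $\Psi(t,1-t)$ is nonincreasing on $[0,1]$. ∎

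### 7.2 Proof of Theorem 2 and Corollary 1

Rescale so that $\sigma=1$. Fix $x_1,\dots,x_n$, let $y$ be uniform on $\{\pm1\}^n$, and assign to each $y$ any network $W(y)$ in the class. By symmetrization, it suffices to prove the Rademacher bound

$$\frac1n\sum_{i=1}^n\mathbb E\,y_if_{W(y)}(x_i)\le K\sqrt{\Gamma\Lambda/n}.\tag{3}$$

We use Haussler's covering theorem [13]. A class of $[-1,1]$-valued functions of pseudo-dimension at most $k$ contains an $L^1(\mu)$ net of accuracy $\delta\le1$ and size at most $(K/\delta)^k$, for every probability measure $\mu$. A fixed monotone function composed with affine functions on $\mathbb R^k$ gives a class of pseudo-dimension at most $k+1$.

**Step 1: a common architecture.** We first rewrite the $2^n$ networks so that their widths and SNRs do not depend on $y$. Let $N$ bound all their widths. Give layer $l$:

- $\lfloor3C_l\rfloor$ strong slots, the $j$-th having SNR $s_j=e^{2C_l/j}$;
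- $\lceil4C_lN\rceil$ weak slots, each having SNR $s_j=1/N$.

Slot $j$ outputs $\sqrt{s_j}A_j+g_j$, where $A_j=\rho\,\phi(\cdot)$ for some $\rho\in[0,1]$.

A layer of capacity at most $C_l$ has at most $3C_l$ neurons of SNR above $1$, and its $j$-th largest SNR is at most $e^{2C_l/j}$. These neurons fit in the strong slots with suitable $\rho$.

The remaining neurons have total SNR at most $3C_l$. Replace one of SNR $s$ by $k=\max\{1,\lceil sN\rceil\}$ identical weak slots with $\rho=\sqrt{sN/k}$. The sum of their outputs divided by $\sqrt k$ has the law of the original output, and the next layer can read this sum. Unused slots get $\rho=0$. The functions $f_{W(y)}$ are unchanged.

Regard the output unit as layer $L+1$, with one slot, activation $\operatorname{sign}$, $s=1$ and $C_{L+1}=1$. Then $f_W$ is the mean of its activation. For every slot put

$$c_j=\min\{1,s_j\},\qquad \lambda_j=\Lambda+\log\max\{1,s_j\},\qquad \varepsilon_j=e^{-\lambda_j}.$$

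Summing over layer $l$ gives

$$\sum_jc_j\le8C_l,\qquad \sum_jc_j\lambda_j\le KC_l\Lambda,\qquad \sum_js_j\le e^{KC_l}.\tag{4}$$

The middle bound uses $\sum_{j\le3C_l}2C_l/j\le KC_l\Lambda$. None of these bounds involves $N$.

**Step 2: rounding.** As in [5], noise allows unbounded weights to be discretized. We use a precision that is independent of the width.

Let $v$ be a slot in layer $l\ge2$. Write its activation as $\psi(X)$, where $X=\langle u_v,T_{l-1}\rangle$, $\|u_v\|=1$, and $\psi(t)=\rho\phi(\beta t+b)$ with $\beta\ge0$. Given the activations of layer $l-1$, the variable $X$ is Gaussian with variance $1$. By (4), its mean has absolute value at most $e^{KC_{l-1}}$. We make three changes.

First, put $B=e^{KC_{l-1}}+1/\varepsilon_v$. Apply the covering theorem to $\phi(\beta t+b)$ under the uniform measure on $[-B,B]$, with accuracy $\varepsilon_v/B$. Round $\rho$ and the function values toward zero to multiples of $\varepsilon_v$. We obtain a nondecreasing function $\tilde\psi_v$ with finitely many values. It belongs to a fixed family of log-cardinality at most $K(C_{l-1}+\lambda_v)$. Since $X$ has density at most $1$ and $\mathbb P(|X|>B)\le\varepsilon_v^2$,

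$$\mathbb E|\psi(X)-\tilde\psi_v(X)|\le K\varepsilon_v.$$

Second, round each weight $u_{vj}$ toward zero to a multiple of $\varepsilon_v^2t_j$, where

$$t_j=\frac{c_j}{8C_{l-1}\sqrt{s_j}}.$$

By (4), $\sum_jt_j\sqrt{s_j}\le1$ and $\sum_jt_j^2\le1$.

Third, add independent noise $\varepsilon_v^2g_v'$, with $g_v'$ standard Gaussian, to the pre-activation.

The new pre-activation $X'$ satisfies $\mathbb E|X-X'|\le3\varepsilon_v^2$. Monotonicity and the density bound give

$$\mathbb E|\tilde\psi_v(X)-\tilde\psi_v(X')|\le\mathbb E\big[\tilde\psi_v(X+\varepsilon_v)-\tilde\psi_v(X-\varepsilon_v)\big]+2\mathbb P(|X-X'|>\varepsilon_v)\le K\varepsilon_v.$$

For a first-layer slot $v$, apply the covering theorem to the uniform measure on $x_1,\dots,x_n$ with accuracy $\varepsilon_v/n$, and round $\rho$. This changes the activation by at most $K\varepsilon_v$ at every $x_i$. The resulting family has log-cardinality at most $Kd\lambda_v$.

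Now compare the laws of $(T_1,\dots,T_L)$ in the original and rounded networks on input $x_i$. By the chain rule and convexity, their KL divergence is at most

$$\frac12\sum_vs_v\,\mathbb E(A_v-\tilde A_v)^2\le K\sum_vs_v\varepsilon_v=Ke^{-\Lambda}\sum_vc_v\le\frac Kn.$$

Here the sums run over hidden slots, and both activations are evaluated on the original network's preceding layer. Pinsker's inequality and the estimate for the output slot show that $f_{W(y)}(x_i)$ changes by at most $K/\sqrt n$.

It remains to prove (3) for the rounded networks, which we use from now on.

**Step 3: a record of a random subnetwork.** For $l\le L$, let $J_l$ contain each slot $j$ of layer $l$ independently with probability $p_j=1-e^{-2s_j}\le2c_j$. Let $J_{L+1}$ be the output slot, for which $p=1$. The collection $J$ of these sets is independent of $y$ and of the noise.

For $l\ge2$, put $r=|J_l|$. Let $V$ be the matrix of rounded weight rows of the slots in $J_l$, and let $\Delta=\operatorname{diag}(\varepsilon_v^2:v\in J_l)$. The noise in their pre-activations has covariance

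$$\Sigma=VV^\top+\Delta^2.$$

Put $\kappa=e^{-2\Lambda}$. Round each $\Sigma_{vv'}$ to a nearest multiple of $\kappa\varepsilon_v^2\varepsilon_{v'}^2/r^2$, preserving symmetry, and then add $(\kappa/r)\Delta^2$. Call the result $\tilde\Sigma_l$. The rounding error $E$ satisfies $\|\Delta^{-1}E\Delta^{-1}\|\le\kappa/r$, so

$$\Sigma\preceq\tilde\Sigma_l\preceq(1+2\kappa/r)\Sigma.\tag{5}$$

Consequently $\mathrm{KL}(N(0,\tilde\Sigma_l)\|N(0,\Sigma))\le\kappa^2$, and the total variation distance is at most $\kappa$.

Let the record $M_l$ consist of $(\tilde\psi_v)_{v\in J_l}$, the matrix $\tilde\Sigma_l$, and the columns of $V$ indexed by $J_{l-1}$. It is empty if $r=0$. Let $M_1$ list the rounded first-layer functions of the slots in $J_1$. The full record $M=(M_1,\dots,M_{L+1})$ is a function of $(y,J)$. We claim that its entropy satisfies

$$H(M\mid J)\le K\Gamma\Lambda.\tag{6}$$

We bound its parts using (4).

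*Activations.* The first layer contributes at most $Kd\sum_vp_v\lambda_v\le KdC_1\Lambda$. The functions $\tilde\psi_v$ of layer $l$ contribute at most $KC_l(C_{l-1}+\Lambda)$.

*Covariances.* Entries of $\Sigma$ are bounded by $2$, so entry $(v,v')$ costs at most $K(\lambda_v+\lambda_{v'}+\log r)$. The variable $r$ is a sum of independent Bernoulli variables with mean at most $16C_l$. Thus $\mathbb Er^2\le KC_l^2$ and $\mathbb Er^3\le KC_l^3$. Using $\log r\le\log C_l+r/C_l$, the expected total cost is at most $KC_l^2\Lambda$.

*Weights.* Put $q_{vj}=\mathbb E_yu_{vj}^2$, so that $\sum_jq_{vj}\le1$. The rounded weight is $\varepsilon_v^2t_jk$ for an integer $k$ with

$$\mathbb Ek^2\le64C_{l-1}^2\,\varepsilon_v^{-4}\max\{1,s_j\}\,\frac{q_{vj}}{c_j}.$$

The standard bound $H(k)\le\frac12\log\big(2\pi e(\mathbb Ek^2+\frac1{12})\big)$ gives $H(k)\le K(\lambda_v+\lambda_j)+q_{vj}/c_j$. This weight is recorded with probability $p_vp_j\le4c_vc_j$, independently of $y$. Summing over $v$ and $j$ gives at most $KC_lC_{l-1}\Lambda$.

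Adding these bounds over the layers proves (6).

**Step 4: the record dominates each prediction.** Fix $i$ and run the network on $x_i$. Let $\hat Y_i\in\{\pm1\}$ be drawn with conditional mean equal to the output activation. Write $A_{J_l}$ for the activations in $J_l$, and define

$$\iota_l=I(y_i;M_{l+1},\dots,M_{L+1},A_{J_l}\mid J).$$

Data processing gives $I(y_i;\hat Y_i)\le\iota_{L+1}$ and $\iota_1\le I(y_i;M\mid J)$. We show that

$$\iota_l\le\iota_{l-1}+K\sqrt\kappa\qquad(2\le l\le L+1).\tag{7}$$

Condition on $J_l,\dots,J_{L+1}$. If $J_l$ is empty, data processing suffices. Otherwise, put

$$O=\big(M_{l+1},\dots,M_{L+1},(\tilde\psi_v)_{v\in J_l},\tilde\Sigma_l\big).$$

This is a function of $y$ that does not involve $J_{l-1}$. The activations $A_{J_l}$ are determined by $O$ and the pre-activation vector

$$Z=\sum_{j\text{ in layer }l-1}\sqrt{s_j}\,A_jV_{\cdot j}+\zeta.$$

Given $y$ and the activations of layer $l-1$, the noise $\zeta$ has law $N(0,\Sigma)$.

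Define $Z^\circ$ in the same way, with noise $N(0,\tilde\Sigma_l)$. By (5), the two vectors can be coupled so that they differ with probability at most $\kappa$. Reveal whether they differ, and reveal $Z$ if they do. Since $y_i$ is one bit,

$$I(y_i;O,Z)\le I(y_i;O,Z^\circ)+h_2(\kappa)+\kappa\log2\le I(y_i;O,Z^\circ)+K\sqrt\kappa,$$

where $h_2$ is the binary entropy.

Now condition on $O$, which fixes $\tilde\Sigma_l$. Put $z_j=A_j\tilde\Sigma_l^{-1/2}V_{\cdot j}$. These vectors take finitely many values. Since $|A_j|\le1$, (5) gives

$$\sum_jz_jz_j^\top\preceq\tilde\Sigma_l^{-1/2}VV^\top\tilde\Sigma_l^{-1/2}\preceq I_r.$$

Moreover, $\tilde\Sigma_l^{-1/2}Z^\circ=\sum_j\sqrt{s_j}z_j+g$ with an independent standard Gaussian $g$. Theorem 1 yields

$$I(y_i;Z^\circ\mid O)\le I(y_i;z_{J_{l-1}}\mid O,J_{l-1}).$$

The pair $(O,z_{J_{l-1}})$ is determined by $M_l,\dots,M_{L+1}$ and $A_{J_{l-1}}$. Adding $I(y_i;O)$ and averaging over the conditioned sets proves (7).

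**Step 5: summing over the sample.** We finish by passing from information in individual predictions to generalization, as in [14]. Since $L\sqrt\kappa\le1/n$, iterating (7) gives

$$I(y_i;\hat Y_i)\le I(y_i;M\mid J)+K/n.$$

The record is the same for every $i$, and the labels are independent. Hence

$$\sum_iI(y_i;\hat Y_i)\le I(y;M\mid J)+K\le K\Gamma\Lambda.$$

Pinsker's inequality gives $\mathbb Ey_i\hat Y_i\le\sqrt{2I(y_i;\hat Y_i)}$. Cauchy–Schwarz now proves (3), and with it Theorem 2.

For Corollary 1, apply McDiarmid's inequality to each class with integer capacities, using failure probability $\delta\,4^{-\sum_lC_l}$. These probabilities sum to $\delta/2$ over all depths and capacities. The additional term $\sum_lC_l$ is at most $\Gamma$. ∎

### 7.3 Proof of Theorem 3 and Corollary 2

Call a layered network of $\pm1$-valued threshold units *robust* on a finite input set if, on that set:

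- no first-layer pre-activation is zero;
- every later unit, including the output, satisfies $|\langle u,a\rangle+b|\ge\|u\|/2>0$.

Copying a bit is robust. So are two-input AND and OR gates with possibly negated inputs. Let $m=2^k\le C$. We build robust networks of depth $L$ and width $O(m+\log L)$ that realize every labeling $\theta$ of a large set.

**Storing $\lfloor L/2\rfloor m^2$ labels.** The inputs are the binary codes of triples $(t,i,j)\in[\lfloor L/2\rfloor]\times[m]\times[m]$. They fit in $d$ coordinates by assumption. Copy the code through all layers.

The first $O(k)$ layers compute row $h_j\in\{\pm1\}^m$ of the Sylvester–Hadamard matrix, by $k$ doubling steps $h\mapsto(h,\pm h)$. Copy this row through the remaining layers as well.

In each of the next $\lfloor L/2\rfloor$ layers, place $m$ memory units. Unit $i'$ in the $t'$-th of these layers reads the Hadamard row with weights

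$$u=\frac1m\sum_{j'}\theta(t',i',j')\,h_{j'}.$$

Orthogonality gives $\|u\|=1$ and $\langle u,h_j\rangle=\theta(t',i',j)$, so this unit is robust.

Attach a selector to each memory layer. It consists of a multiplexer tree that picks unit $i$, an AND tree that tests $t=t'$, and the AND of their results. One selector has $O(m+\log L)$ units in total and depth $O(k+\log\log L)$. The selectors have the same shape and start in consecutive layers, so together they occupy $O(m+\log L)$ units per layer. One further unit per layer accumulates the OR of their outputs. The final value is $\theta(t,i,j)$. The depth is at most $L/2+O(\log(LC))\le L$, and we pad with copies.

**Storing $(d-k)m$ labels.** The inputs are now pairs consisting of a basis vector $e_j\in\mathbb R^{d-k}$ and the code of $i\in[m]$. First-layer unit $i'$ has weights $\theta(i',\cdot)$ on the first block. A multiplexer selects unit $i$.

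**Adding noise.** Suppose the width is at most $C$, and give every unit SNR $s=32\log(32LC)$. Replace the hidden thresholds by $\phi$, scaling up weights and biases as needed. Since $\phi(\pm\infty)=\pm1$, we can ensure that a normalized pre-activation of magnitude at least $1/8$ produces an activation within $1/(8\sqrt C)$ of its sign. The same accuracy can be arranged in the first layer.

If one layer is this accurate, each normalized pre-activation of the next differs from its ideal value by at most $1/8$ plus an $N(0,1/s)$ variable. With probability at least $1-4LCe^{-s/32}=7/8$, all these Gaussian variables have magnitude at most $1/4$. By induction, the output is then correct.

Each unit uses capacity at most $K\log\log(LC)$. We may therefore take $m$ of order $C/\log\log(LC)$ while keeping both width and capacity at most $C$. One of the two constructions gives a set of $N$ points, with $c\Gamma'\le N\le\Gamma'$. For every labeling $\theta$ of this set, it gives a network $W_\theta$ that errs with probability at most $1/8$ at each point.

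**The risk bounds.** We use Assouad's method. Let $X$ be uniform on these points. Let $Y=\theta(X)$ with probability $(1+\gamma)/2$, where $\gamma=\min\{1/2,\sqrt{N/(6n)}\}$. Any predictor has risk

$$\frac{1-\gamma}2+\gamma\,\mathbb P(\hat Y\ne\theta(X)).$$

Changing one value of $\theta$ changes the law of $S$ by KL divergence at most $3n\gamma^2/N\le1/2$, and thus by total variation at most $1/2$. Averaged over uniform $\theta$, every learner therefore has $\mathbb P(\hat Y\ne\theta(X))\ge1/4$. For some $\theta$,

$$\mathbb ER(W)-R(W_\theta)\ge\gamma/8.$$

This proves (a).

For (b), minimize the empirical risk over the $2^N$ networks $W_\theta$. Then $I(S;W)\le N\log2$ and $\mathbb ER_S(W)\le R(W_\theta)$. The generalization error is therefore at least $\gamma/8$.

In Corollary 2 each layer has capacity at most $C$, so the upper bound follows from Theorem 2. For the lower bound, realize a unit of SNR at least $s$ by averaging $\lceil s\sigma^2\rceil$ identical neurons. This allows $m$ of order $C/\log(LC)$, and the rest of the proof is unchanged. ∎

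### 7.4 Proof of Theorem 4

**Extracting codes from the chain.** We use a version of Dobrushin's contraction argument for many inputs. Fix inputs $x_1,\dots,x_M$, and let $P_{i,l}$ be the law of $T_l$ given $x_i$. Define

$$\nu_{i,l}=P_{i,l}-\sum_{j\ne i}P_{j,l},\qquad B_{i,l}=\{t:\nu_{i,l}(t)>0\},\qquad \mu_{i,l}=\nu_{i,l}(B_{i,l}).$$

These sets have the form of Forney's erasure-decoding regions [15]. For fixed $l$ they are disjoint, because $\nu_{i,l}+\nu_{j,l}\le0$ for $i\ne j$.

Put $q_{i,l}=\max_aQ(B_{i,l}\mid a)$. Discarding the negative terms gives

$$\mu_{i,l}=\sum_t\nu_{i,l-1}(t)\,Q(B_{i,l}\mid F_l(t))\le\mu_{i,l-1}\,q_{i,l},\qquad\mu_{i,0}\le1.$$

By disjointness, the $k$-th largest of $q_{1,l},\dots,q_{M,l}$ is at most $\eta(k)$. Also, $\eta$ is nonincreasing. Hölder's inequality yields

$$\sum_i\mu_{i,L}\le\prod_{l=1}^L\Big(\sum_iq_{i,l}^L\Big)^{1/L}\le\sum_{k=1}^M\eta(k)^L\le m+M\eta(m)^L.\tag{8}$$

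**The likelihood ratio.** Let $X$ have finite support. Put $\omega(x,t)=\mathbb P(T_L=t\mid X=x)/\mathbb P(T_L=t)$ and $p(\gamma)=\mathbb P(\omega(X,T_L)>\gamma)$ for $\gamma\ge1$.

As in Shannon's random coding argument, draw $x_1,\dots,x_M$ independently from the law of $X$, with $M=\lceil\gamma/2\rceil$. For $E_i=\{t:\omega(x_i,t)>\gamma\}$, we have

$$\mathbb EP_{i,L}(E_i)=p(\gamma),\qquad \mathbb EP_{j,L}(E_i)\le p(\gamma)/\gamma\quad(j\ne i).$$

Thus $\mathbb E\mu_{i,L}\ge\mathbb E\nu_{i,L}(E_i)\ge p(\gamma)/2$. By (8),

$$p(\gamma)\le\frac{4m}\gamma+2\eta(m)^L.\tag{9}$$

**Upper bounds.** We have $\mathbb E\omega(X,T_L)\le|\mathcal T|$, so also $p(\gamma)\le|\mathcal T|/\gamma$. In the bound $I(X;T_L)\le\int_0^\infty p(e^r)\,dr$, use (9) and $p\le1$ for $r\le\log|\mathcal T|$, and this second estimate afterwards. The result is at most $\log(4m)+2+2\eta(m)^L\log|\mathcal T|$, which proves the bound on $I_L$.

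Next let $X$ have the empirical distribution of $n$ points. The empirical Rademacher complexity of all classifiers is at most

$$\frac1n\sum_t\Big(\sum_iP_{i,L}(t)^2\Big)^{1/2}\le\sqrt{\frac{\mathbb E\omega(X,T_L)}n}.$$

Here $\omega\le n$, so integrating (9) gives $\mathbb E\omega\le1+4m\log n+2n\eta(m)^L$. Symmetrization proves the bound on $G_L(n)$.

**Lower bounds.** Let $X$ be uniform on $m$ messages. Decode and re-encode with an optimal code at every layer. Let $\pi_i$ be the probability that message $i$ is decoded correctly at the end. Jensen's inequality gives $\frac1m\sum_i\pi_i\ge\eta(m)^L$, and Fano's inequality gives the bound on $I_L$.

Now let the labels be independent fair signs, and let $\xi_i$ be the sum of the training labels at message $i$. On decoding $i$, let the classifier output the sign of $\xi_i$, with ties broken at random. Its expected risk is $1/2$, and its generalization error is

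$$\frac1{2n}\sum_i\pi_i\,\mathbb E|\xi_i|.$$

Since $\mathbb E\xi_i^2=n/m$ and $\mathbb E\xi_i^4\le n/m+3(n/m)^2$, Hölder's inequality gives $\mathbb E|\xi_i|\ge\frac12\min\{n/m,\sqrt{n/m}\}$. The lower bound on $G_L(n)$ follows. ∎

## 8 Conclusions

We have shown that the capacities of its layers control the generalization error of a noisy network, regardless of its widths, weights and training algorithm. Four points follow. (1) Information loss provides a parameter count in which capacity replaces width. (2) When all layers are trained, the worst-case sample complexity grows linearly with depth, up to logarithmic factors, throughout the range of Theorem 3. (3) When the layers are frozen and the classifier is unrestricted, depth reduces the sample complexity at the rate set by optimal channel codes. (4) It remains open whether Theorem 2 extends to non-Gaussian noise, and whether $\sum_lC_l^2$ can always be replaced by $\sum_lC_{l-1}C_l$.
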